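# Online Policy Gradient with $\sqrt T$ Regret under Adversarial Costs and Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free control when an adversary changes both the costs and the plant. For a Linear Quadratic Regulator (LQR) with arbitrarily varying cost matrices, whose dynamics carry a time-varying nonlinear error of small constant size, we give an efficient policy gradient method with $\widetilde O(\sqrt T)$ regret against the best linear controller for the true plant. The method observes only its scalar costs. Its bound is polynomial in the problem parameters and has no term for variation or misspecification. We then show that the same rate is attainable in general smooth systems with fading memory, provided that long time averages of the cost are gradient dominated. Here the constant is exponential in the condition number, and we prove that no polynomial dependence is possible.

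## 1 Introduction

A main reason to use policy gradient is that it optimizes the cost actually incurred, whether or not a model fits the plant. We study this through regret minimization in the system
$$x_{t+1}=A_\star x_t+B_\star u_t+\phi_t(x_t,u_t)+w_t,\qquad c_t=x_t^\top Q_tx_t+u_t^\top R_tu_t,\tag{1}$$
where an adversary chooses the cost matrices $Q_t,R_t$ and the model errors $\phi_t$.

Cassel and Koren (2021) showed that a policy gradient method that sees only $c_t$ has $\widetilde O(\sqrt T)$ regret when the costs are fixed and $\phi_t=0$. This matches the optimal model-based rate (Simchowitz and Foster, 2020), in a setting where the model is exactly right.

When $\phi_t\ne0$, even perfect knowledge of the average model is insufficient. Take the scalar plant $x_{t+1}=(-1)^t\epsilon(x_t+u_t)+w_t$ with $Q_t=R_t=1$. Its average model is $A=B=0$, which recommends the gain $K=0$. The true cost is proportional to $(1+K^2)/(1-\epsilon^2(1+K)^2)$, so this gain has linear regret for every small $\epsilon>0$.

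We prove three results.

1. **LQR (Theorem 1).** There is a radius $1/\mathrm{poly}$, independent of $T$, such that for all model errors within it a cost-only method has regret $\mathrm{poly}\cdot\widetilde O(\sqrt T)$. Costs and dynamics may change at every step. To our knowledge, no $\sqrt T$ bound was known here for any method, even with state observations.
2. **General systems (Theorem 2).** Consider any smooth system with fading memory, $d$ policy parameters and a known safe region. If averages of the cost over long windows satisfy the Polyak–Łojasiewicz (PL) inequality and grow quadratically around their minimizers, then regret $\widetilde O(d\sqrt T)$ is attainable. Individual costs need not be convex or PL, and the minimizers may move arbitrarily.
3. **A barrier (Theorem 3).** The constant in Theorem 2 must be exponential in a power of the condition number. Thus the polynomial bound for LQR cannot follow from gradient dominance alone.

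The difficulty is that the PL inequality measures progress on a fixed function, and the adversary can replace that function after each step. Natural policy gradient has a potential that survives changes of cost. However, its preconditioner is now meaningful only up to a constant error, which would ordinarily cause linear regret.

Our key tool is a fast learner tied by a quadratic penalty to a slow *anchor* policy. Over a window, it beats the anchor by a multiple of the squared gradient of that window's average cost. It thus earns the benefit of a gradient step during the window that defines the gradient. For LQR, this gain pays for the error in the preconditioner. For general systems we stack such learners, so that each level performs one step of gradient descent on the level above it.

**Related work.** Cohen et al. (2018) treat adversarial quadratic costs with known dynamics. Cassel and Koren (2020) and Sun et al. (2023) obtain $\widetilde O(\sqrt T)$ regret with bandit feedback, using a known or identified time-invariant model.

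The closest work on unknown time-varying dynamics is Minasyan et al. (2021), who allow general convex costs and large variation. Their efficient method pays $T$ times the variability of the system, which they prove necessary against disturbance-based policies. Against linear gains, our benchmark, they give an inefficient method with a nonparametric rate. Qu et al. (2020) prove convergence of policy gradient under a small fixed nonlinearity.

In nonconvex online learning, Hazan et al. (2017) bound gradient norms, and tracking bounds under PL depend on the variation of the losses (Kim et al., 2022). Ghai et al. (2022) and Barakat et al. (2026) treat losses that are convex after a reparameterization satisfying a compatibility condition. The latter obtain $T^{3/4}$ bandit regret, without assuming curvature.

We borrow several ideas:

- The symmetry argument that makes switching costs quadratic is from Cassel and Koren (2021). Random switching times appear in Cassel and Koren (2020).
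- The natural gradient potential is the LQR analogue of the argument of Even-Dar et al. (2009). Simchowitz et al. (2020) also absorb errors into negative quadratic terms.
- Anchoring is related to the Moreau envelope analysis of Davis and Drusvyatskiy (2019).
- The stack resembles online boosting (Beygelzimer et al., 2015) and the trees of lazy learners used for swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024).

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 Setup: Adversarial LQR

The system follows (1) from $x_1=0$. At step $t$ the learner chooses a gain $K_t$, the input $u_t=K_tx_t$ is applied, and the learner observes only $c_t$. The noise is i.i.d. and zero mean, with $\|w_t\|\le W$ and covariance $\Sigma_w\succeq\sigma^2I$.

The sequence $(Q_t,R_t,\phi_t)$ is unknown and fixed in advance. We assume that $\alpha I\preceq Q_t,R_t\preceq I$, and that each $\phi_t$ is $C^2$ with
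$$\|\phi_t(0,0)\|\le\varepsilon,\qquad\sup\|\nabla\phi_t\|\le\varepsilon,\qquad\sup\|\nabla^2\phi_t\|\le\varepsilon .$$
This includes all time-varying linear systems $(A_t,B_t)$ within distance $\varepsilon$ of the unknown $(A_\star,B_\star)$.

Write $A_K=A_\star+B_\star K$. If $A_K$ is stable, let $\Sigma_K$ solve $\Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top$ and put $\Psi(K)=\mathrm{Tr}((I+K^\top K)\Sigma_K)$. Otherwise put $\Psi(K)=\infty$. The learner is given a stabilizing gain $K_0$, and we normalize by it:
$$S_K=\Sigma_K/\Psi(K_0),\qquad\psi(K)=\Psi(K)/\Psi(K_0)=\mathrm{Tr}((I+K^\top K)S_K).$$
Fix any $\nu\ge1/\alpha$ and let $\mathcal K=\{K:\psi(K)\le\nu\}$. This set is unknown to the learner. It contains the optimal gain of $(A_\star,B_\star)$ for every admissible pair of cost matrices. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^Tc_t-\inf_{K\in\mathcal K}\mathbb E\sum_{t=1}^Tc_t^K,$$
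where $c_t^K$ is the cost of always playing $K$ on the true plant (1).

Let $\kappa\ge2$ be a known upper bound on $d_x,d_u,\|A_\star\|,\|B_\star\|,W,1/\sigma,\nu$ and $\Psi(K_0)$. We write $X\lesssim Y$ if $X\le\kappa^cY$ for an absolute constant $c$. A quantity is *small* if it is at most $\kappa^{-c}$ for a sufficiently large absolute $c$.

### 2.2 Policy Search in General Environments

Let $\mathcal U\subseteq\mathbb R^d$ be open and let $D\in(0,1]$. There are at most $T$ rounds. In round $n$ the learner plays $z_n\in\mathcal U$ and observes a cost $y_n\in[0,D^2]$, which may be random and may depend on all policies played so far. A point is *safe* if the closed ball of radius $2D$ around it lies in $\mathcal U$.

**Definition 1 (regular environment).** An environment is regular if there are deterministic functions $G_n:\mathcal U^2\to[0,D^2]$, with $f_n(z)=G_n(z,z)$, satisfying the following.

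1. If $z_{n-1}$ and $z_n$ are chosen before round $n-1$, then the conditional mean of $y_n$ at that time is within $D^2/T$ of $G_n(z_{n-1},z_n)$.
2. For all $z,z'\in\mathcal U$, $\|\nabla f_n(z)\|\le D$ and $\|\nabla f_n(z)-\nabla f_n(z')\|\le\|z-z'\|$.
3. For all $z,z'\in\mathcal U$, $G_n(z,z')+G_n(z',z)-f_n(z)-f_n(z')\le\|z-z'\|^2$.

The first condition says that a round lasts one mixing time. The others hold, after rescaling the costs, whenever the $G_n$ have two uniformly bounded derivatives on a fixed-width neighborhood of $\mathcal U^2$.

The regret is $\mathbb E\sum_ny_n-\inf_{z\in\mathcal U}\sum_nf_n(z)$. For an interval of rounds $I$, called a *window*, we write $f_I$ and $\bar y_I$ for the averages of $f_n$ and $y_n$ over $I$.

**Definition 2 (gradient dominance).** Let $\mu\in(0,1]$. A regular environment is $\mu$-dominated if the following hold.

1. Every window $I$ of at least $\sqrt T$ rounds has a point $z_I\in\mathcal U$ with
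$$\frac\mu2\|z-z_I\|^2\le f_I(z)-f_I(z_I)\le\frac1{2\mu}\|\nabla f_I(z)\|^2\qquad\text{for all }z\in\mathcal U.\tag{2}$$
2. The learner knows a set $\mathcal G$ of safe points and a point $z_0\in\mathcal G$ such that, for these windows,
$$f_I(z)\ge f_I(z_0)+\|\nabla f_I(z)\|^2\qquad\text{for all }z\in\mathcal U\setminus\mathcal G.\tag{3}$$

Condition (3) says that policies outside $\mathcal G$ are worse than the initial one. Any fixed margin implies it after rescaling the costs, since its last term scales quadratically.

### 2.3 Background on LQR

For fixed $Q,R$, let $J(K)=\mathrm{Tr}((Q+K^\top RK)\Sigma_K)$, and let $P_K$ solve $P_K=Q+K^\top RK+A_K^\top P_KA_K$. Then $J(K)=\mathrm{Tr}(P_K\Sigma_w)$. For stabilizing $K,K'$ and $\Delta=K-K'$, the gradient formula and cost difference identity of Fazel et al. (2018) give
$$J(K)-J(K')=\langle\nabla J(K)S_K^{-1},\Delta S_{K'}\rangle-\mathrm{Tr}\big(\Sigma_{K'}\Delta^\top(R+B_\star^\top P_KB_\star)\Delta\big).\tag{4}$$

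For LQR we take $d=d_xd_u$ and $\mathcal U=\{K:\psi(K)<6\nu\}$. The next two lemmas are proved in Appendix B.

**Lemma 1 (regularity).** Suppose $\varepsilon$ is small. There are $D\gtrsim1$, $\Gamma\lesssim1$ and $\tau\lesssim\log T$, determined by $\kappa$ and $T$, with the following properties. Divide time into rounds of $\tau$ steps, and suppose that the gains in each round stay within $D$ of some point of $\mathcal U$.

1. We always have $\|x_t\|,\|K_t\|,c_t\le\Gamma$.
2. Rounds that use a single gain in $\mathcal U$ satisfy Definition 1, with $y_n$ equal to the average cost of the round divided by $\Gamma$. Every $K$ with $\psi(K)\le5\nu$ is safe.
3. Within distance $D$ of $\mathcal U$, the maps $S_K,S_K^{-1},\psi$ and their first two derivatives are $\lesssim1$. If $J_I$ denotes $J$ with the cost matrices averaged over $I$, then $\Gamma f_I-J_I$ and its first two derivatives are $\lesssim\varepsilon$ there.
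4. After $K\in\mathcal U$ is played for the first $\tau-1$ steps of a round, the second moment of the state, conditioned on earlier rounds, differs from $\Sigma_K$ by $\lesssim\varepsilon+1/T$.

**Lemma 2 (natural gradient inequality).** Suppose $\varepsilon$ is small. There is $\lambda\gtrsim1$ such that for every window $I$ and all $K,K'\in\mathcal U$,
$$f_I(K)-f_I(K')\le\langle\nabla f_I(K)S_K^{-1},(K-K')S_{K'}\rangle-\lambda\|K-K'\|^2 .$$

Note that this inequality has no additive term in $\varepsilon$.

## 3 Algorithms and Overview of Analysis

### 3.1 Two Building Blocks

**Batches.** A batch lasts $b$ rounds, where $\max\{2,d\}\le b\le T$. It takes centers $z^1,\dots,z^k$, each within $D$ of a safe point, and a distribution $(p_1,\dots,p_k)$ with all $p_i\ge p$.

Let $r=D\sqrt{d/b}$. For $n=0,\dots,b$, independently draw an index $i_n$ from this distribution, a uniform unit vector $U_n$, and a fair bit $\xi_n$. Set $Z_n=z^{i_n}+rU_n$, and play $Z_{n-\xi_n}$ in round $n=1,\dots,b$. On the event $E_n=\{\xi_{n-1}=0,\ \xi_n=1\}$, rounds $n-1$ and $n$ use the same policy. The batch returns
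$$\hat g^i=\frac{4d}{p_irb}\sum_{n=2}^b\mathbf 1\{E_n,\ i_{n-1}=i\}\,y_nU_{n-1}.$$

**Lemma 3 (exploration).** In a regular environment, conditioned on the history before a batch $I$,
$$\|\mathbb E\hat g^i-\nabla f_I(z^i)\|^2\le\frac{9d}b,\qquad\mathbb E\|\hat g^i-\nabla f_I(z^i)\|^2\le\frac{34d}p,$$
$$\mathbb E\bar y_I\le\sum_ip_i\big(f_I(z^i)+\|z^i-z^k\|^2\big)+\frac{4d}b.$$
If a center is kept for $\ell$ consecutive batches, the average of its estimates has squared bias at most $9d/b$ and mean squared error at most $18d/b+68d/(p\ell)$.

**Anchored descent.** Let $a$ be a safe point, and split a window $J$ into $n\ge30$ equal windows $J_1,\dots,J_n$. Start at $v_1=a$. Given an estimate $\hat g_l$ of $\nabla f_{J_l}(v_l)$, set
$$v_{l+1}=\Pi\Big[v_l-\frac{\hat g_l+3(v_l-a)}{l+30}\Big],$$
where $\Pi$ projects onto the ball of radius $D$ around $a$.

**Lemma 4 (beating the anchor).** Suppose that each $\hat g_l$, given the history before $J_l$, has squared bias at most $\delta_1$ and mean squared error at most $\delta_2$. Then, conditioned on the history before $J$,
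$$\frac1n\sum_{l=1}^n\mathbb E\big[f_{J_l}(v_l)+\|v_l-a\|^2\big]\le f_J(a)-\frac{\|\nabla f_J(a)\|^2}{10}+\frac3{2n}\sum_{l=1}^n\frac{\mathbb E\|\nabla f_{J_l}(v_l)\|^2+\delta_2}{l+30}+\frac{\delta_1}2 .$$

### 3.2 Linear Quadratic Regulators

We need $S_K$ only to constant accuracy, and this can be obtained from costs alone.

**Lemma 5 (probe).** Suppose $\zeta$ and $(\varepsilon+1/T)/\zeta$ are small. For any $K\in\mathcal U$, a cost-only procedure lasting a fixed number $\lesssim\zeta^{-2}\log T$ of rounds returns $\hat S_K$ such that $\|\hat S_K-S_K\|\le\zeta$ with conditional probability at least $1-T^{-2}$. Each of its rounds stays within $D$ of $K$ or of $K_0$.

Write $\hat\psi(K)=\mathrm{Tr}((I+K^\top K)\hat S_K)$.

> **Algorithm 1: Anchored Natural Policy Gradient**
>
> **Input:** $K_0$, step sizes $\eta,\eta'$, accuracy $\zeta$, growth rate $\rho$. Set $b=d+\lceil\sqrt{T/\log^3T}\rceil$ and $\ell_0=\lceil30/\rho\rceil$.
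>
> **For** epoch $j=0,1,\dots$:
> 1. Run $\ell_j$ steps of anchored descent with anchor $K_j$. Each step is one batch, whose centers are $K_j$ and the current iterate, with probability $1/2$ each.
> 2. Let $\bar g_j$ be the average of the estimates at $K_j$, projected onto the unit ball.
> 3. Probe $K_j$ and set $K'=K_j-\eta\,\bar g_j\hat S_{K_j}^{-1}$.
> 4. Using $d+1$ probes, compute $\hat\psi(K')$ and the forward-difference gradient $\hat h$ of $\hat\psi$ at $K'$, with spacing $\sqrt\zeta$.
> 5. If $\hat\psi(K')\le3\nu$, set $K_{j+1}=K'$. Otherwise set $K_{j+1}=K'-\eta'\hat h\hat S_{K'}^{-1}$.
> 6. Set $\ell_{j+1}=\lfloor(1+\rho)\ell_j\rfloor$.
>
> **Fallback:** if a cost or the norm of a requested gain exceeds $\Gamma$, or an operation is undefined, play $K_0$ from then on.

**Theorem 1.** There is an absolute constant $c$ such that if $\varepsilon\le\kappa^{-c}$, then for every $T\ge2$, Algorithm 1 with parameters depending only on $\kappa,\nu,T$ and the dimensions satisfies
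$$\mathrm{Reg}_T\le\kappa^{c}\sqrt{T\log^3T}.$$
It uses $O(d_xd_u)$ operations per step, plus $\mathrm{poly}(\kappa,\log T)$ operations in total.

The remaining ingredient describes the movement of the anchor. Let $I_j$ be the window formed by the batches of epoch $j$, and let $g_j=\nabla f_{I_j}(K_j)$.

**Lemma 6 (exploitation).** One can choose $\eta,\eta',\zeta,\rho\in(0,1)$, all $\gtrsim1$, so that the following holds whenever all probes are $\zeta$-accurate. First, $\psi(K_j)\le4\nu$ for all $j$, and every probed gain lies in $\mathcal U$. Second, fix $K^\star\in\mathcal K$ and let $V(K)=\langle K-K^\star,(K-K^\star)S_{K^\star}\rangle$. Then, for some $C\lesssim1$,
$$f_{I_j}(K_j)-\frac{\|g_j\|^2}{20}-f_{I_j}(K^\star)\le\frac{(1-\rho)V(K_j)-V(K_{j+1})}{2\eta}+C\|\bar g_j-g_j\|^2 .$$

**Proof of Theorem 1.** Every cost is surely $\lesssim1$. Indeed, before the fallback is triggered we have $\alpha\|x_t\|^2\le\Gamma$ and $\|K_t\|\le\Gamma$. The next two states are therefore $\lesssim1$, and afterwards $K_0$ contracts the state (Appendix B). In particular, we may assume that $T$ exceeds any fixed power of $\kappa$.

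Consider an ideal run in which each inaccurate probe answer is replaced by the exact $S_K$. By Lemmas 1 and 6, it never triggers the fallback. It agrees with the real run with probability at least $1-1/T$, so their regrets differ by $\lesssim1$. We analyze the ideal run.

By Lemma 3, a batch $J_l$ with iterate $v_l$ has expected average cost at most
$$\tfrac12f_{J_l}(K_j)+\tfrac12\big(f_{J_l}(v_l)+\|v_l-K_j\|^2\big)+4d/b .$$
Put $\delta_j=\ell_j^{-1}\log T+b^{-1}$. Lemma 4 then gives
$$\mathbb E\bar y_{I_j}\le\mathbb E\Big[f_{I_j}(K_j)-\frac{\|g_j\|^2}{20}\Big]+O(d\delta_j).$$
Lemma 3 also gives $\mathbb E\|\bar g_j-g_j\|^2=O(d\delta_j)$, since $\|g_j\|\le1$ and so the projection cannot increase the error. Thus, by Lemma 6, for some $C'\lesssim1$,
$$\mathbb E\bar y_{I_j}-f_{I_j}(K^\star)\le\mathbb E\,\frac{(1-\rho)V(K_j)-V(K_{j+1})}{2\eta}+C'\delta_j .\tag{5}$$
If the horizon cuts the last epoch short, we apply (5) to its completed batches, making the update only in the analysis. If it has fewer than 30 batches, we charge its full cost instead. The steps left over cost $\lesssim\tau b$.

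Multiply (5) by $\Gamma\tau b\ell_j$ and sum. Since $(1-\rho)\ell_{j+1}\le\ell_j$, the potential terms contribute $\lesssim\tau b$. Since $\ell_{j+1}\ge(1+\rho/2)\ell_j$, there are $\lesssim\log T$ epochs, and together they contain at most $T/(\tau b)$ batches. The $\delta_j$ terms therefore contribute $\lesssim\tau b\log^2T+T/b$. The probes cost $\lesssim\log^3T$.

Finally, $\Gamma\tau\sum_nf_n(K^\star)$ differs from $\mathbb E\sum_tc_t^{K^\star}$ by $\lesssim\tau$ (Appendix B). Substituting $b$ and $\tau$ proves the bound. ∎

### 3.3 Gradient Dominated Environments

A general environment has no known preconditioner. We replace it by a stack of anchored learners. Set
$$\omega=\frac{\mu^2}{1344},\qquad\theta=\mu\omega,\qquad k=1+\Big\lceil\frac{10}\mu\log\frac1\theta\Big\rceil,\qquad M=30^k,\qquad p=\frac{\theta\mu^2}{13k^2}.$$
If $\sqrt T<\max\{2M,d\}$, we play $z_0$ throughout. Otherwise, let $m$ be the largest integer with $(2^m-1)M\le\sqrt T/2$, and let $b=\lfloor T/((2^m-1)M)\rfloor$. Then $\sqrt T\le b\le6\sqrt T$.

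> **Algorithm 2: Stacked Policy Gradient**
>
> Set $a^0=z_0$. **For** epoch $j=0,\dots,m-1$, consisting of $2^jM$ batches:
> 1. For $0\le i<k$, the level-$i$ windows are the $30^i$ equal parts of the epoch. The level-$k$ windows are single batches.
> 2. For $1\le i\le k$, the point $z^i$ follows a fresh run of anchored descent in each level-$(i-1)$ window, with anchor $a^{i-1}$. It takes one step per level-$i$ window, using the average of its estimates there.
> 3. For $1\le i<k$, set $a^i=z^i$ if $z^i\in\mathcal G$, and $a^i=z_0$ otherwise.
> 4. Every batch has centers $z^1,\dots,z^k$, with $p_i=p$ for $i<k$ and the remaining probability on $z^k$.
> 5. The next $a^0$ is the value of $a^{k-1}$ at an independent, uniformly random batch of this epoch.
>
> Play $z_0$ in the remaining rounds, of which there are fewer than $\sqrt T$.

**Theorem 2.** In every regular, $\mu$-dominated environment with $T\ge2$ rounds, Algorithm 2 has regret at most
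$$(2/\mu)^{O(1/\mu)}\,d\sqrt T\log^2T .$$
Apart from membership queries to $\mathcal G$, it uses $O(d)$ amortized operations per round.

The factor $d\sqrt T$ is the one that Shamir (2013) proved necessary for noisy bandit optimization of a single smooth, strongly convex function. The proof rests on the following lemma.

**Lemma 7 (one epoch).** Let $I$ be epoch $j$, let $a$ be its value of $a^0$, and let $a^+$ be the next value. Conditioned on the history before the epoch,
$$\mathbb E\bar y_I\le f_I(z_I)+\omega\|a-z_I\|^2-8\omega\,\mathbb E\|a^+-z_I\|^2+\mathcal E_j,\qquad\mathcal E_j=O\Big(\frac{kd}p\Big(\frac{\log T}{2^j}+\frac1b\Big)\Big).$$

**Proof of Theorem 2.** If $\sqrt T<\max\{2M,d\}$, the regret is at most $T\le2Md\sqrt T$. Otherwise fix $z^\star\in\mathcal U$, and let $\rho_j=\mathbb E\|a^0-z^\star\|^2$ in epoch $j$. With $w=\|z_I-z^\star\|^2$, we have
$$f_I(z_I)\le f_I(z^\star)-\tfrac\mu2w,\qquad\mathbb E\|a-z_I\|^2\le2\rho_j+2w,\qquad\mathbb E\|a^+-z_I\|^2\ge\tfrac12\rho_{j+1}-w .$$
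Since $10\omega\le\mu/2$, Lemma 7 gives
$$\mathbb E\bar y_I-f_I(z^\star)\le2\omega(\rho_j-2\rho_{j+1})+\mathcal E_j .$$
Multiply by the epoch length $2^jMb$ and sum. The first terms telescope to at most $2\omega Mb\rho_0$. This is at most $Mb$, because (2) places all of $\mathcal U$ within $1/\mu$ of $z_I$. The second terms sum to $O(kdM\sqrt T\log^2T/p)$, and $kM/p=(2/\mu)^{O(1/\mu)}$. ∎

The dependence on $\mu$ cannot be made polynomial.

**Theorem 3.** There is an absolute constant $c$ with the following property. For every $T=2^L$ with $L\ge4$, there is a dimension $d\le L^c$ in which every learner has regret at least $T/L^c$ in some regular, $L^{-c}$-dominated environment. This holds even without memory or noise, and even if gradients are observed.

Consequently, a bound of the form $h(\mu)\,\mathrm{poly}(d)\,T^{1-\Omega(1)}$ requires $h(\mu)\ge\exp(\mu^{-\Omega(1)})$. The proof is in Appendix A. We leave open the exact power of $1/\mu$ in the exponent, as well as high-probability versions of Theorems 1 and 2.

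## 4 Optimization Analysis

### 4.1 Proof of Lemma 4

The function $\varphi_l(v)=f_{J_l}(v)+\frac32\|v-a\|^2$ is 2-strongly convex on the ball of radius $D$ around $a$. Let $h_l=\hat g_l+3(v_l-a)$ and $u=a-\nabla f_J(a)/5$. The point $u$ lies in the ball and is determined by the history before $J$.

Strong convexity and the inequality $\sqrt{\delta_1}\,x\le(\delta_1+x^2)/2$ give
$$\mathbb E[\varphi_l(v_l)-\varphi_l(u)]\le\mathbb E\big[\langle h_l,v_l-u\rangle-\tfrac12\|v_l-u\|^2\big]+\tfrac12\delta_1 .$$
Projection is nonexpansive, so the expression in brackets on the right is at most
$$\frac{l+29}2\|v_l-u\|^2-\frac{l+30}2\|v_{l+1}-u\|^2+\frac{\|h_l\|^2}{2(l+30)} .$$
The distance terms telescope to at most $15\|a-u\|^2\le\frac n2\|a-u\|^2$. Moreover,
$$\mathbb E\|h_l\|^2\le3\,\mathbb E\|\nabla f_{J_l}(v_l)\|^2+3\delta_2+27\,\mathbb E\|v_l-a\|^2 .$$
The last term contributes at most $\frac12\mathbb E\|v_l-a\|^2$, which we move to the left side.

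This proves the claimed inequality with $f_J(u)+2\|u-a\|^2$ in place of the first two terms on its right. By smoothness, that quantity is at most $f_J(a)-\frac1{10}\|\nabla f_J(a)\|^2$. ∎

### 4.2 Proof of Lemma 6

We choose $\eta'$, $\eta$ and $\zeta$ in this order, each as an inverse power of $\kappa$. The constants $C_i\lesssim1$ below do not depend on these choices.

**The corrective step.** Suppose $2\nu\le\psi(K')\le5\nu$. Put $h_0=\nabla\psi(K')S_{K'}^{-1}$ and $h=\hat h\hat S_{K'}^{-1}$. The values of $\hat\psi$ have error $\lesssim\zeta$, and $\psi$ has bounded second derivatives. Hence $\|h-h_0\|\lesssim\sqrt\zeta$.

Identity (4) with $Q=R=I$ shows that for every $K^\star\in\mathcal K$,
$$\langle h_0,(K'-K^\star)S_{K^\star}\rangle\ge\psi(K')-\psi(K^\star)\ge1 .$$
In particular $\|h_0\|\gtrsim1$, so $\langle\nabla\psi(K'),h_0\rangle=\langle h_0S_{K'},h_0\rangle\gtrsim1$. For small $\zeta$, both inner products keep at least half of their lower bounds when $h$ replaces $h_0$. Since $\|h\|\lesssim1$, a second-order expansion shows that for small $\eta'$,
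$$V(K'-\eta'h)\le V(K'),\qquad\psi(K'-\eta'h)\le\psi(K')-\eta'/C_1 .\tag{6}$$

**The invariant.** We have $\psi(K_0)=1$. Suppose $\psi(K_j)\le4\nu$. Since $\|\bar g_j\|\le1$, we have $\psi(K')\le\psi(K_j)+C_2\eta$. Choose $\eta$ with $C_2\eta\le\min\{1,\eta'/C_1\}$. Then $K'$ is safe, and the probed gains lie in $\mathcal U$ once $\sqrt\zeta\le D$.

For small $\zeta$ we have $|\hat\psi(K')-\psi(K')|\le1$. If step 5 makes no correction, then $\psi(K')\le4\nu$. If it does, then $\psi(K')\ge2\nu$ and (6) applies. In both cases $\psi(K_{j+1})\le4\nu$ and $V(K_{j+1})\le V(K')$.

**The potential.** Let $\Delta=K_j-K^\star$, and write $\bar g_j\hat S_{K_j}^{-1}=g_jS_{K_j}^{-1}+e$. Then $\|e\|\lesssim\zeta\|g_j\|+\|\bar g_j-g_j\|$. Expanding $V(K')$ and applying Lemma 2,
$$\begin{aligned}\frac{V(K_j)-V(K')}{2\eta}&\ge f_{I_j}(K_j)-f_{I_j}(K^\star)+\lambda\|\Delta\|^2-C_3\|e\|\|\Delta\|-C_3\eta\big(\|g_j\|^2+\|e\|^2\big)\\&\ge f_{I_j}(K_j)-f_{I_j}(K^\star)+\frac\lambda2\|\Delta\|^2-C_4(\eta+\zeta^2)\|g_j\|^2-C_4\|\bar g_j-g_j\|^2 .\end{aligned}$$
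Require also that $C_4(\eta+\zeta^2)\le1/20$. Since $V(K_j)\le C_5\|\Delta\|^2$, the choice $\rho=\eta\lambda/C_5$ completes the proof. ∎

### 4.3 Proof of Lemma 7

Let $\mathrm{Av}[\cdot]$ denote the expectation of the average over the batches of the epoch. At a given batch, let $F_i=f_J$, where $J$ is the level-$i$ window containing it. Set $\Phi_i=F_i-\frac1{20}\|\nabla F_i\|^2$ for $i<k$, and set $\Phi_k=F_k$ and $a^k=z^k$. Define
$$e_i=\mathrm{Av}[\Phi_i(a^i)]-f_I(z_I),\qquad s_i=\mathrm{Av}\Big[\frac{\|\nabla F_{i-1}(a^{i-1})\|^2}{20}+\|z^i-a^{i-1}\|^2+\frac{\mu^2}5\|z^i-a^i\|^2\Big].$$

**Each level is a descent step.** Apply Lemmas 3 and 4 to each run of $z^i$. For $i<k$, we use $3/(2(l+30))\le1/20$, so the gradient term of Lemma 4 is absorbed by the definition of $\Phi_i$. Each step at these levels averages at least $2^j$ batches. For $i=k$, a run has $30\cdot2^j$ steps, and we use $\|\nabla F_k\|\le1$. In both cases,
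$$\mathrm{Av}\big[\Phi_i(z^i)+\|z^i-a^{i-1}\|^2\big]\le\mathrm{Av}\Big[\Phi_{i-1}(a^{i-1})-\frac{\|\nabla F_{i-1}(a^{i-1})\|^2}{20}\Big]+\delta,\tag{7}$$
where $\delta=O\big(\frac dp(2^{-j}\log T+b^{-1})\big)$.

Suppose $a^i\ne z^i$, so that $a^i=z_0$ and $z^i\notin\mathcal G$. By (2) and (3), both points lie within $\|\nabla F_i(z^i)\|/\mu$ of the minimizer of $F_i$. By (3) again,
$$\Phi_i(z^i)-\Phi_i(a^i)\ge\tfrac{19}{20}\|\nabla F_i(z^i)\|^2\ge\tfrac{\mu^2}5\|z^i-a^i\|^2 .$$
Together with (7), this gives
$$e_i+s_i\le e_{i-1}+\delta\qquad(1\le i\le k).\tag{8}$$

Since $\mathrm{Av}[F_i(z_I)]=f_I(z_I)$, the PL inequality gives $\mathrm{Av}\|\nabla F_i(a^i)\|^2\ge2\mu e_i$. Hence $e_i\le(1-\mu/10)e_{i-1}+\delta$. Let $\Delta_0=f_I(a)-f_I(z_I)$, so that $e_0\le\Delta_0$. By the choice of $k$, we have $e_{k-1}+\delta\le\theta\Delta_0+k\delta$. Define
$$\Lambda=\theta\Delta_0+k\delta-e_k,\qquad\bar s=\Delta_0+k\delta-e_k .$$
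Then (8) yields
$$0\le s_k\le\Lambda,\qquad-e_{k-1}\le\Lambda,\qquad\sum_is_i\le\bar s\le\Delta_0+\Lambda .\tag{9}$$

**The cost of visiting slower levels.** Let $1\le i<k$. By (7) and (8),
$$\mathrm{Av}[\Phi_i(z^i)]-f_I(z_I)\le\Delta_0+k\delta=e_k+\bar s .$$
By smoothness, $\|\nabla F_i(z^i)\|^2\le2\|\nabla F_i(a^i)\|^2+2\|z^i-a^i\|^2$. The average of the right side is at most $40\bar s/\mu^2$, so
$$\mathrm{Av}[F_i(z^i)]-f_I(z_I)\le e_k+3\bar s/\mu^2 .$$
The chain $z^i,a^i,z^{i+1},\dots,z^k$ has at most $2k$ links, so $\mathrm{Av}\|z^i-z^k\|^2\le10k\bar s/\mu^2$.

Now average the cost bound of Lemma 3 over the epoch, recalling that $z^i$ is constant on level-$i$ windows. By the choice of $p$ and by (9),
$$\mathbb E\bar y_I-f_I(z_I)\le e_k+\theta\bar s+\frac{4d}b\le2\theta\Delta_0-\frac\Lambda2+k\delta+\frac{4d}b .\tag{10}$$

**The next anchor.** Let $F=F_{k-1}$, let $z_J$ be its minimizer, and write $v=a^{k-1}$. By (2),
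$$\frac\mu4\|v-z_I\|^2\le\big(F(v)-F(z_J)\big)+\big(F(z_I)-F(z_J)\big)\le\frac{\|\nabla F(v)\|^2}\mu+F(z_I)-F(v).$$
Averaging and using (9),
$$\frac\mu4\,\mathbb E\|a^+-z_I\|^2\le\frac{20s_k}\mu-e_{k-1}\le\frac{21\Lambda}\mu .$$
Thus $\Lambda/2\ge8\omega\,\mathbb E\|a^+-z_I\|^2$. Finally, $\nabla f_I(z_I)=0$, so (2) and smoothness give $2\theta\Delta_0\le\omega\|a-z_I\|^2$. Substituting both bounds into (10) proves the lemma. ∎

## 5 Exploration Cost Analysis

### 5.1 Proof of Lemma 3

**Gradients.** Write $\hat g^i=\frac1b\sum_{n=2}^bX_n$. Let $\mathcal F_n$ contain the history through round $n$, including only the draws with index at most $n$.

The one-point identity of Flaxman et al. (2005) says that $\frac dr\mathbb E[f(z+rU)U]$ is the average of $\nabla f$ over the ball of radius $r$ around $z$. The event in $X_n$ has probability $p_i/4$ and is independent of $\mathcal F_{n-2}$ and $U_{n-1}$. Definition 1 therefore gives
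$$\|\mathbb E[X_n\mid\mathcal F_{n-2}]-\nabla f_n(z^i)\|\le r+\frac{dD^2}{rT},\qquad\mathbb E\|X_n\|^2\le\frac{4d^2D^4}{p_ir^2}\le\frac{4db}p .$$
The omitted first round adds at most $D/b$ to the error. Hence $\frac1b\sum_n\mathbb E[X_n\mid\mathcal F_{n-2}]$ is always within $3\sqrt{d/b}$ of $\nabla f_I(z^i)$.

The terms $X_n-\mathbb E[X_n\mid\mathcal F_{n-2}]$ form two martingale difference sequences, one for each parity of $n$. Their sum divided by $b$ has second moment at most $8d/p$. This proves the bias bound, and bounds the mean squared error by $16d/p+18d/b\le34d/p$. For $\ell$ batches, split each error into its conditional mean and a martingale difference in the same way.

**Costs.** For $n\ge2$, the policies in rounds $n-1$ and $n$ are either one draw $Z$ used twice or two independent copies $Z,Z'$. In the second case we use the symmetry argument of Cassel and Koren (2021):
$$\begin{aligned}\mathbb E[G_n(Z',Z)-f_n(Z)]&=\tfrac12\mathbb E\big[G_n(Z',Z)+G_n(Z,Z')-f_n(Z)-f_n(Z')\big]\\&\le\tfrac12\mathbb E\|Z-Z'\|^2\le\mathbb E\|Z-z^k\|^2=\sum_ip_i\|z^i-z^k\|^2+r^2 .\end{aligned}$$
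Smoothness gives $\mathbb Ef_n(Z)\le\sum_ip_if_n(z^i)+r^2/2$, and the first round costs at most 1. The additive error per round is at most $\frac32r^2+1/b+1/T\le4d/b$. ∎

### 5.2 Proof of Lemma 5

In each of $N$ rounds, choose $\tilde K\in\{K,K_0\}$ by a fair coin and play it for $\tau-1$ steps. At the last step $t$, play $\tilde K+\xi De_1v^\top$. Here $e_1$ is the first basis vector of $\mathbb R^{d_u}$, $v$ is a uniform unit vector in $\mathbb R^{d_x}$, and $\xi$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Record
$$Y=\frac{(4\xi^2-2)\,c_t}{D^2}\cdot\frac{d_x}2\big((d_x+2)vv^\top-I\big).$$

The cost $c_t$ is quadratic in $\xi$, with leading coefficient $D^2(R_t)_{11}(v^\top x_t)^2$. Averaging against $4\xi^2-2$ extracts that coefficient. Also,
$$\mathbb E[(v^\top x)^2vv^\top]=\frac{\|x\|^2I+2xx^\top}{d_x(d_x+2)} .$$
It follows that averaging $Y$ over $\xi$ and $v$ gives $(R_t)_{11}x_tx_t^\top$.

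Let $Y_K$ and $Y_0$ be $2/N$ times the sums of the records for the two coin outcomes. Let $\bar r\in[\alpha,1]$ be the average of $(R_t)_{11}$ over all $N$ last steps. Each record is $\lesssim1$. By Lemma 1(4) and Azuma's inequality, applied entrywise, with probability at least $1-T^{-2}$,
$$\|Y_K-\bar r\Sigma_K\|+\|Y_0-\bar r\Sigma_{K_0}\|\lesssim\varepsilon+1/T+\sqrt{\log T/N}.$$
Return $\hat S_K=Y_K/\mathrm{Tr}((I+K_0^\top K_0)Y_0)$. The denominator approximates $\bar r\Psi(K_0)\ge\alpha\sigma^2$, and the unknown factor $\bar r$ cancels. A suitable $N\lesssim\zeta^{-2}\log T$ gives the claim. ∎

## Appendix A. Proof of Theorem 3

We hide a deep well, and give each window a two-link path that leads to it. The second link is shown before the first, so the path exists in the average but cannot be followed online. Chains of hidden directions are standard in offline lower bounds (e.g., Carmon et al., 2020).

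**Construction.** Split $\mathbb R^d$ into $5L+1$ orthogonal subspaces of dimension $q$. Draw a uniform unit vector $v$ in the first. Give each level $\ell=1,\dots,L$ five of the others, and assign the dyadic intervals of length $2^\ell$ to these five cyclically.

For each such interval $J$, with first half $J^-$ and second half $J^+$, draw an independent uniform unit vector $u_J$ in its subspace. Write $s=\langle v,z\rangle$ and $s_J=\langle u_J,z\rangle$. Let $H=200\sqrt L$, and define $N$ by $N(0)=0$ and $N'(s)=H\min\{(s-1)_+,1\}$. The unnormalized losses are
$$h_n(z)=\tfrac12\|z\|^2-N(s)+\sum_{J:\,n\in J^-}(3-s)_+^2(s_J-1)_+^2-136\sum_{J:\,n\in J^+}s_J .$$
Take $D=1$, $z_0=0$, $\mathcal G=\{\|z\|\le4H\}$ and $\mathcal U=\{\|z\|<4H+3\}$. On $\mathcal U$, the values, gradients and gradient Lipschitz constants of $h_n$ are $\mathrm{poly}(L)$, independently of $q$.

**Gradient dominance.** Let $I$ be a window with $|I|\ge4$, and let $h_I$ be the average of $h_n$ over it. On the region $s\ge3$,
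$$h_I(z)=h_I(z_I)+\tfrac12\|z-z_I\|^2,$$
where $\langle v,z_I\rangle=H$ and $\|z_I\|\le H+136\sqrt L$. On the region $s\le3$, dropping the nonnegative sum and using $N(s)\le3H/2$ gives $h_I(z)-h_I(z_I)\ge H^2/2-3H\ge1$.

We claim that also $\|\nabla h_I(z)\|\ge1$ when $s\le3$. Choose a dyadic $J\subseteq I$ with $|I|/4<|J|\le|I|/2$. Each of its halves has the same weight $w>1/8$ in $h_I$. At most five intervals of its level meet $I$, so no other interval meeting $I$ shares its subspace. There are three cases.

- If $s\le-1$ or $2\le s\le3$, the derivative along $v$ is at most $s-N'(s)\le-1$.
- If $-1\le s\le2$ and $s_J\ge4$, that derivative is at most $1-18w\le-1$.
- If $-1\le s\le2$ and $s_J\le4$, the derivative along $u_J$ is at most $4+w(96-136)\le-1$.

Since values and distances are $\mathrm{poly}(L)$, condition (2) holds with a constant $1/\mathrm{poly}(L)$.

Outside $\mathcal G$ we have $h_n(z)\ge\frac12\|z\|^2-(H+136\sqrt L)\|z\|\ge1$, while $h_n(0)=0$. Set $G_n(z',z)=\frac12+h_n(z)/\Gamma$ and $y_n=f_n(z_n)$, for a sufficiently large $\Gamma=\mathrm{poly}(L)$. This environment is regular, satisfies (3), and is $1/\mathrm{poly}(L)$-dominated.

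**Regret.** Run the learner, with the same random seed and normalization, on
$$\tilde h_n(z)=\tfrac12\|z\|^2-136\sum_{J:\,n\in J^+}s_J .$$
In this run, $z_n$ is independent of $v$ and of each $u_J$ with $n\in J^-$. By the spherical cap bound, each of these inner products exceeds 1 with probability at most $\exp(-q/(2(4H+3)^2))$. There are at most $T(L+1)$ of them. For a suitable $q=O(L^2)$, none exceeds 1 with probability at least $1-1/(4\Gamma)$.

On that event, the two runs see the same values and gradients and so coincide. In particular, $h_n(z_n)\ge-136^2L/2$ for all $n$. The fixed point $Hv$ has loss $-H^2/2+3H/2\le-136^2L/2-1$. The expected regret is therefore at least
$$\frac34\cdot\frac T\Gamma-\frac T{4\Gamma}=\frac T{2\Gamma}.$$
Some fixed choice of the hidden vectors attains this bound. ∎

## Appendix B. Technical Lemmas

### B.1 Proof of Lemma 1

**Contraction.** For $K\in\mathcal U$, let $P$ be the matrix $P_K$ for $Q=R=I$. Since $\mathrm{Tr}(P\Sigma_w)=\Psi(K)\lesssim1$, we have $\|P\|\lesssim1$. Also $I+K^\top K\preceq P$ and $A_K^\top PA_K\preceq P-I$. Thus $A_K$ contracts the norm $(x^\top Px)^{1/2}$ by a factor $1-2\gamma$, for some $\gamma\le1/4$ with $\gamma\gtrsim1$.

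If $\|K'-K\|\le D_1$, the Jacobian of $x\mapsto A_{K'}x+\phi_t(x,K'x)$ differs from $A_K$ by $\lesssim D_1+\varepsilon$. For a suitable $D_1\gtrsim1$ and small $\varepsilon$, all these maps contract the same norm by $1-\gamma$. While such gains are played,
$$\|x_{t+s}\|\lesssim(1-\gamma)^s\|x_t\|+1 .$$
Choose $\tau\lesssim\log T$ so that $T(1-\gamma)^{\tau-1}$ is small. Then each round at least halves the state norm, up to an additive term $\lesssim1$. This proves item 1.

**Derivatives.** Extend time to $t\le0$, with i.i.d. noise and $\phi_t=0$. Let $\Gamma G_n(K',K)$ be the expected average cost of round $n$ when $K'$ is played throughout the infinite past and $K$ is played during the round. This is defined for gains in the $D_1$-neighborhood $\mathcal U^+$ of $\mathcal U$.

On this trajectory $x_1=\sum_{s\ge0}A_{K'}^sw_{-s}$. The matrix $A_{K'}^s$ and its first two derivatives are $\lesssim(1+s)^2(1-\gamma)^s$. This bounds $x_1,S_K,\psi$ and their first two derivatives. The same bounds follow for $S_K^{-1}$, because $\Sigma_K\succeq\sigma^2I$.

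Differentiating (1) along a unit direction in $(K',K)$ gives
$$\dot x_{t+1}=\mathcal J_t\dot x_t+r_t,\qquad\ddot x_{t+1}=\mathcal J_t\ddot x_t+r_t',$$
where $\mathcal J_t$ is the Jacobian above, $\|r_t\|\lesssim1$ and $\|r'_t\|\lesssim1+\|\dot x_t\|^2$. There is only one switch of gain, so any product of $s$ consecutive Jacobians is $\lesssim(1-\gamma)^s$. Hence $\dot x_t$ and $\ddot x_t$ are $\lesssim1$, and so are $\Gamma G_n$ and its first two derivatives.

**Regularity.** Choose $D\le D_1/3$ with $D\gtrsim1$, so that $\psi$ changes by at most $1/2$ over a distance $2D$ from $\mathcal U$. Then every $K$ with $\psi(K)\le5\nu$ is safe.

For pairs at distance at most $D$, the segment between them lies in $\mathcal U^+$. Conditions 2 and 3 of Definition 1 then follow from the derivative bounds, since condition 3 bounds a mixed second difference. For more distant pairs, they follow from the bounds on values and gradients, at a loss of a factor $D^{-2}$. A large enough $\Gamma\lesssim1$ covers both cases and makes all normalized costs at most $D^2$.

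For condition 1, couple the true trajectory with the one defining $G_n$. Use common noise from the start of round $n-1$, and an independent past. Throughout round $n$ their states differ by $\lesssim(1-\gamma)^\tau$. This proves item 2.

The same contraction shows that starting a fixed gain from $x_1=0$ instead of the infinite past changes its total cost by $\lesssim1$. An incomplete final round adds $\lesssim\tau$, as used in the proof of Theorem 1.

**Comparison with the linear system.** Let $x_t$ and $\bar x_t$ be the infinite-past trajectories of a fixed $K\in\mathcal U^+$, with and without the model errors. Then
$$x_t-\bar x_t=\sum_{s\ge0}A_K^s\,\phi_{t-1-s}(x_{t-1-s},Kx_{t-1-s}).$$
By the bounds above, this function of $K$ and its first two derivatives are $\lesssim\varepsilon$. Since $\mathbb E\bar x_t\bar x_t^\top=\Sigma_K$, the same holds for $\mathbb Ex_tx_t^\top-\Sigma_K$. Taking the trace against $Q_t+K^\top R_tK$ and averaging proves item 3. One more coupling, over $\tau-1$ steps, gives item 4. ∎

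### B.2 Proof of Lemma 2

Let $\Delta=K-K'$ and $v=\Delta S_{K'}S_K^{-1}$. By (4),
$$J_I(K)-J_I(K')\le\langle\nabla J_I(K),v\rangle-\alpha\sigma^2\|\Delta\|^2 .$$
Put $e=\Gamma f_I-J_I$. We claim that
$$|e(K)-e(K')-\langle\nabla e(K),v\rangle|\lesssim\varepsilon\|\Delta\|^2 .$$
If $\|\Delta\|\le D$, this follows from Taylor's theorem, Lemma 1(3), and $\|v-\Delta\|\lesssim\|\Delta\|^2$. Otherwise each term on the left is $\lesssim\varepsilon$, and $\varepsilon\le\varepsilon\|\Delta\|^2/D^2$. For small $\varepsilon$, adding the two inequalities proves the lemma with $\lambda=\alpha\sigma^2/(2\Gamma)$. ∎
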